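# A two-sided exponential inequality for U-statistics of order two with applications to testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the order of the tail of $|U|$, where $U$ is a U-statistic of order two based on iid observations. The result holds for every symmetric measurable kernel, every sample size and every level $e^{-p}$, $p\ge2$. The upper and lower bounds differ only by absolute constants in the deviation and in the exponent. Both are given by a variational problem over the joint law of two observations. The $L_p$ norms, $p\ge 2$, are likewise determined up to absolute constants. We apply the inequality to the critical values of $\chi^2$-type tests of uniformity.

## 1 Introduction and statement of the main result

Let $X,X_1,X_2,\dots$ be iid with law $P$ on a standard Borel space, and let $h$ be a symmetric measurable kernel. For $n\ge2$ consider

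$$U=U(h)=\sum_{1\le i<j\le n}h(X_i,X_j).$$

The kernel may depend on $n$. Throughout, $p\ge2$, and $C$ is a positive absolute constant that may change from line to line. Integrals with no measure indicated are with respect to $P$ or $P\otimes P$. Put $\|h\|_\infty=\sup|h|$ and $\|h\|_*=\sup_x\|h(x,\cdot)\|_2$, and let $\|h\|_{\rm op}$ be the norm of $h$ as an operator on $L_2(P)$.

Suppose for a moment that $h$ is fixed, square integrable and degenerate, that is, $\mathrm E\,h(\cdot,X)=0$. Then $U/n$ converges in law to a Gaussian chaos whose $L_p$ norm is of order $\|h\|_2\sqrt p+\|h\|_{\rm op}\,p$. Bickel and Ritov (1995) asked for a finite sample tail bound of the same order. They obtained one under a restriction on $\|h\|_\infty/\|h\|_*$. Without a restriction the limit can mislead, since a few pairs may carry the whole sum, or the observations may crowd into a small set. We determine the correct order for every kernel.

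For a probability density $v$ with respect to $P$, let $K(v)=\int v\log v$. For a symmetric probability density $w$ with respect to $P\otimes P$, denote its marginal, its conditional densities and its mutual information by

$$f(x)=\int w(x,\cdot),\qquad w_x=\frac{w(x,\cdot)}{f(x)},\qquad I(w)=\iint w\log\frac{w}{f\otimes f}.$$

Let $\mathcal W(p)$ be the set of all such $w$ for which

$$nK(w_x)\le p\ \text{ for almost every $x$ with } f(x)>0,\qquad n^2I(w)\le p. \tag{1.1}$$

By convexity, (1.1) implies $nK(f)\le p$. For bounded $h$ define

$$B(h,p)=n^2\sup_{w\in\mathcal W(p)}\Big|\iint hw\Big|.$$

Values of $h$ that the sample is very unlikely to meet cannot affect a quantile, and must be discarded. For a measurable set $A$ and $0\le t<\infty$ put

$$h^{A,t}(x,y)=h(x,y)\,\mathbb 1\{|h(x,y)|\le t,\ x\notin A,\ y\notin A\}.$$

Let $B^*(h,p)$ be the infimum of $B(h^{A,t},p)$ over all $A$ and $t$ such that

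$$nP(A)+n^2\,\mathrm P\big(|h(X_1,X_2)|>t,\ X_1\notin A,\ X_2\notin A\big)\le e^{-p}. \tag{1.2}$$

Only two observations enter these definitions.

**Theorem 1.1** *For every symmetric measurable $h$, every $n\ge2$ and every $p\ge2$,*

$$\mathrm P\big(|U|>144\,B^*(h,p)\big)\le3e^{-p},\qquad \mathrm P\big(|U|\ge B^*(h,p)/C\big)\ge e^{-Cp}.$$

Neither degeneracy nor integrability is assumed. The lower bound concerns $|U|$, and we make no claim about the two tails separately. The theorem rests on the following result for bounded kernels. Write

$$b_p(x)=\Big\|\sum_{j=1}^nh(x,X_j)\Big\|_p .$$

This is the norm of an ordinary iid sum. After symmetrization, its order is given by the formula of Latała (1997).

**Theorem 1.2** *Let $h$ be bounded and symmetric. Put $B=B(h,p)$, $a=\|h\|_\infty$ and $b=\sup_xb_p(x)$.*

i. *For all $u\ge0$, $\mathrm P(|U|>36(1+u)^2B)\le2e^{-up}$. In particular, $\|U\|_{2p}\le CB$.*

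ii. $B\le C(\|U\|_p+a+b)$.

iii. *If $B\ge C(a+b)$, then $\mathrm P(|U|\ge B/C)\ge e^{-Cp}$.*

For moments the truncation can be given explicitly, and the same $p$ appears on both sides.

**Theorem 1.3** *Let $h\in L_p(P\otimes P)$ be symmetric. Put $R=n^{1/p}\|b_p(X)\|_p$, $A=\{b_p>eR\}$ and $t=3e^3R$. Then*

$$C^{-1}\|U\|_p\le R+B(h^{A,t},p)\le C\|U\|_p .$$

The next corollary shows how $B$ is estimated in terms of familiar norms. Let $\psi(s)=(1+s)\log(1+s)-s$ for $s\ge-1$, so that $K(v)=\int\psi(v-1)$. For $\Lambda\ge2$,

$$(v-1)^2\le2\Lambda\psi(v-1)\ \text{ if }0\le v\le\Lambda,\qquad v\log v\le4\psi(v-1)\ \text{ if }v\ge2. \tag{1.3}$$

**Corollary 1.1** *Let $h$ be bounded, symmetric and degenerate. For all $\Lambda\ge\Lambda'\ge2$, with probability at least $1-2e^{-p}$,*

$$|U|\le C\Big\{n\|h\|_2\sqrt{\Lambda'p}+\Lambda\big(n\|h\|_{\rm op}\,p+\sqrt n\,\|h\|_*\,p^{3/2}\big)+\|h\|_\infty\Big(\frac p{\log\Lambda'}+\frac{p^2}{\log^2\Lambda}\Big)\Big\}.$$

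**Proof** By Theorem 1.2(i), it suffices to bound $n^2|\iint hw|$ for $w\in\mathcal W(p)$. Put

$$H=\{f>\Lambda\},\qquad N=p/\log\Lambda,\qquad \Delta=\|h\|_*\sqrt{n\Lambda p}+aN .$$

By (1.3), $n\Lambda P(H)\le n\int_Hf\le4N$. Let $v$ be any density with $nK(v)\le p$. Splitting at $v=\Lambda$, and using (1.3) and degeneracy, gives

$$n\int_Hv\le CN,\qquad n\Big|\int h(x,\cdot)v\Big|\le C\Delta .$$

Take $v=w_x$. By inclusion and exclusion, the pairs with a coordinate in $H$ contribute at most $CN\Delta$ to $n^2|\iint hw|$. The same is true with $f\otimes f$ in place of $w$.

Next write $f-1=\alpha_1+\alpha_2$ with $\alpha_2=(f-1)\mathbb 1_H$. Then

$$n^2\Big|\iint h\,f\otimes f\Big|=n^2\Big|\iint h\,\{\alpha_1\otimes\alpha_1+2\alpha_2\otimes f-\alpha_2\otimes\alpha_2\}\Big|\le C(n\|h\|_{\rm op}\Lambda p+N\Delta).$$

It remains to integrate $h(w-f\otimes f)$ over $H^c\times H^c$. Apply (1.3) to $w/(f\otimes f)$, splitting at $\Lambda'$. The contribution is at most

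$$Cn\sqrt{\Lambda'p}\,\Big(\iint_{H^c\times H^c}h^2\,f\otimes f\Big)^{1/2}+\frac{Cap}{\log\Lambda'} .$$

The last integral is at most $4\|h\|_2^2+2\Lambda\|h\|_*^2\int_{\{f>2\}}f$, and $\int_{\{f>2\}}f\le Cp/n$. Adding the bounds completes the proof. □

With $\Lambda=\Lambda'=2$ the corollary is the iid case of the inequality of Giné, Latała and Zinn (2000). Houdré and Reynaud-Bouret (2003) supplied constants for that inequality, and Adamczak (2006) extended it to higher orders. These are upper bounds, which cannot in general be reversed for a given kernel. Klass and Nowicki (1997) and Giné, Latała and Zinn also have two-sided moment estimates, with constants that depend on $p$. Two-sided estimates uniform in $p$ are known for bilinear forms in variables with regular tails, see Latała (1999) and Meller (2019). Those forms need not have the iid structure assumed here. For ordinary sums, the analogues of Theorems 1.3 and 1.1 are due to Latała (1997) and to Hitczenko and Montgomery-Smith (2001), respectively. The idea of truncating at a level that depends on $p$ comes from the latter paper. We know of no earlier estimate for general kernels that is two-sided with absolute constants.

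Restricting (1.1) to product densities gives the variational problem of large deviation theory, as in Eichelsbacher and Löwe (1995) and Chatterjee and Dembo (2016). Our upper bound conditions on some observations to make the others nearly independent in pairs. This device is used by Raghavendra and Tan (2012), Jain, Koehler and Risteski (2019), and Berta, Gavalakis and Kontoyiannis (2024). The lower bound was suggested by entropy proofs of Sidorenko's inequality for complete bipartite graphs, see Li and Szegedy (2011).

Section 2 contains the proofs of the three theorems. Section 3 treats tests of uniformity.

## 2 Proof of the theorems

For the upper bound we condition on a deviation and reveal the observations one at a time. For the lower bound we start from $w\in\mathcal W(p)$ and tilt a decoupled sum, first along its rows and then across them.

Let $Y_1,\dots,Y_n$ be a second, independent sample, and put

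$$D_{kl}=\sum_{i\le k}\sum_{j\le l}h(X_i,Y_j),\qquad D=D_{nn}.$$

We use two published results.

(a) If $S_k$ are the partial sums of iid vectors in a separable Banach space, then $\mathrm P(\max_{k\le n}\|S_k\|>Cs)\le C\,\mathrm P(\|S_n\|>s)$. This is due to Montgomery-Smith (1993).

(b) Let $J$ be a uniformly chosen $n$-subset of $\{1,\dots,2n\}$. Every polynomial $F$ of degree at most two in the indicators $\mathbb 1\{i\in J\}$ satisfies $\|F\|_4\le C\|F\|_2$. This is the hypercontractive form of the logarithmic Sobolev inequality of Lee and Yau (1998), see also Filmus (2016).

We also use the following facts, valid for $s,s',c\ge0$. They follow from $\psi(s)=\int_0^s\log(1+z)\,dz$.

$$\tfrac12s\log(1+s)\le\psi(s)\le\min\{s^2/2,\ s\log(1+s)\},\qquad \min(s,s^2)\le3\psi(s),$$

$$\psi(cs)\le\max(c,c^2)\psi(s),\qquad\psi(s+s')\le2\psi(s)+2\psi(s').$$

In addition $\psi(|s|)\le\psi(s)$ for $s\ge-1$. For $c\ge1$ we have $\psi(cs)\le c\psi(s)+sc\log c$. Treating $c\le2$ and $c>2$ separately, and using (1.3), gives

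$$\psi(cs)\le2c\,\psi(s)+4s\,\psi(c-1),\qquad c,s\ge0. \tag{2.1}$$

**Lemma 2.1** *Let $S_k$ be the partial sums of iid copies of $\xi$.*

i. *If $\xi$ is a vector with $\|\xi\|\le d$ and $V^*=\max_{k\le n}\|S_k\|$, then $\mathrm P(V^*>m(s+d))\le\mathrm P(V^*>s)^m$ for $s\ge0$ and $m=1,2,\dots$*

ii. *If $\xi$ is real, then $\|S_k\|_p\le3\|S_n\|_p$ for $k\le n$, and $n^{1/p}\|\xi\|_p\le3\|S_n\|_p$.*

iii. *If $\xi$ is real and $n\mathrm P(\xi\ne0)\le e^{-p}$, then $\|S_n\|_p\le2n^{1/p}\|\xi\|_p$.*

**Proof** For (i), restart the walk when its norm first exceeds $s$, and use induction.

The first claim of (ii) is Jensen's inequality for the centered sums. For the second, let primes denote independent copies. By symmetry and $p\ge2$, $n\mathrm E|\xi-\xi'|^p\le\mathrm E|S_n-S_n'|^p$. Now use $\|\xi\|_p\le\|\xi-\xi'\|_p+|\mathrm E\xi|$.

For (iii), let $N$ count the nonzero terms. Then $|S_n|^p\le N^{p-1}\sum|\xi_i|^p$, and

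$$\mathrm E(N^{p-1}\mid\xi_1)\le\mathrm E\exp\Big\{p\sum_{i\ge2}\mathbb 1(\xi_i\ne0)\Big\}\le e. \qquad\square$$

**Lemma 2.2** *For all $s>0$, $\mathrm P(\max_{k,l\le n}|D_{kl}|>Cs)\le C\,\mathrm P(|U|>s)$. Hence $\|D\|_p\le C\|U\|_p$.*

**Proof** Let $\bar U$ be the U-statistic of the pooled sample of size $2n$, and let $U_J$ be that of a random $n$-subset. Then $U_J$ has the law of $U$. Given the data, its mean is $\bar U(n-1)/(4n-2)$, which is at least $|\bar U|/6$ in absolute value. By (b) and the Paley–Zygmund inequality, $|U_J|\ge|\bar U|/12$ with conditional probability at least $1/C$. Thus $\mathrm P(|\bar U|>12s)\le C\,\mathrm P(|U|>s)$.

Since $\bar U-D$ is a sum of two copies of $U$, a bound of the same form holds for $D$. Finally apply (a) twice, as in Lemma 9 of Adamczak and Latała (2008): in $\ell_\infty^n$ given the $Y$'s, and on the line given the $X$'s. □

For bounded $\varphi$ put $L(\varphi)=\|\sum_{i\le n}\varphi(X_i)\|_p$. This is a norm on bounded elements of $L_p(P)$, and $n|\int\varphi|\le L(\varphi)$.

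**Lemma 2.3** *For every measurable $\alpha\ge0$,*

$$n\int|\varphi|\alpha\le CL(\varphi)\Big\{1+\int\alpha+\frac np\int\psi(\alpha)\Big\}+\frac{2n}p\int|\varphi|\psi(\alpha).$$

**Proof** Where $\alpha>e^p$ we have $\alpha\le2\psi(\alpha)/p$, which accounts for the last term. So assume $\alpha\le e^p$. Divide $\alpha$ by the expression in braces, and split it according to the sign of $\varphi$. It then suffices to prove $n|\int\varphi\alpha|\le CL(\varphi)$ when $m=\int\alpha\le1$ and $n\int\psi(\alpha)\le p$.

Let $r=p/(p-1)$ and $k=(1+\alpha)/(1+m)$. Comparing second derivatives shows that $(1+s)^r-1-rs\le C\psi(s)/p$ on $[0,e^p]$. Since $(1+m)^r\ge1+rm$, it follows that $\int k^r\le1+C/n$. Hölder's inequality gives

$$n\Big|\int\varphi k\Big|=\Big|\mathrm E\sum_i\varphi(X_i)\prod_ik(X_i)\Big|\le CL(\varphi).$$

Finally, $\int\varphi\alpha=(1+m)\int\varphi k-\int\varphi$. □

Write $\mathrm E_\nu$ for expectation when $Y=(Y_1,\dots,Y_n)$ is a sample from $\nu$.

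**Lemma 2.4** *Let $Z$ be a measurable map into a separable Banach space with $\|Z\|\le d$, and let $V=\|\sum_{j\le n}Z(Y_j)\|$. If $d\nu=v\,dP$ and $nK(v)\le p$, then*

$$(\mathrm E_\nu V^2)^{1/2}\le C\{(\mathrm E_PV^p)^{1/p}+d\}.$$

**Proof** Let $V^*$ be the largest norm of a partial sum. By (a) and Markov's inequality, $P^n(V^*>s)\le e^{-6p}$ for $s=C(\mathrm E_PV^p)^{1/p}$. The entropy inequality

$$\nu^n(E)\le\frac{nK(v)+\log2}{\log(1/P^n(E))}$$

gives $\nu^n(V^*>s)\le1/4$. Apply Lemma 2.1(i) under $\nu$. □

The next lemma is the main step toward the lower bound. It represents a change of law by a weight $G$, whose entropy cost keeps its order after multiplication by a function with bounded differences. The cost $\kappa$ of a typical row will be only about $p/n$. The estimate must therefore stay linear in $\kappa$ near zero.

**Lemma 2.5** *Let $\nu$ and $\nu'$ be probability measures with $d\nu'=(1+\gamma)d\nu$ and $\kappa=n\int\psi(\gamma)d\nu<\infty$. Put*

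$$G=\prod_{j\le n}(1+\gamma(Y_j))-1\ \text{ if }\kappa\ge1,\qquad G=\sum_{j\le n}\gamma(Y_j)\ \text{ if }\kappa<1 .$$

*Then $\mathrm E_\nu[(1+G)\sum_j\varphi(Y_j)]=n\int\varphi\,d\nu'$ for bounded $\varphi$. Further, let $V(Y)\ge0$ change by at most 1 when one coordinate is changed, and suppose that $\mathrm E_\nu V^2\le1$ and $\mathrm E_{\nu'}V^2\le1$. Then*

$$\mathrm E_\nu[V|G|]\le C,\qquad\mathrm E_\nu[V\psi(|G|)]\le C\kappa .$$

**Proof** The identity is immediate in both cases, since $\int\gamma\,d\nu=0$. Under either law, $\mathrm E(V\mid Y_j)\le\mathrm EV+1\le2$.

Suppose $\kappa\ge1$. Then $\mathrm E_\nu[V|G|]\le\mathrm E_{\nu'}V+\mathrm E_\nu V\le2$. Let $\ell=\log(1+\gamma)$. Since $\psi(|G|)\le1+(1+G)\log(1+G)$,

$$\mathrm E_\nu[V\psi(|G|)]\le1+\mathrm E_{\nu'}\Big[V\sum_j\ell(Y_j)\Big].$$

Write $\ell=\ell_1+\ell_2$ with $\ell_2=\ell\,\mathbb 1\{\gamma>1\}\ge0$. We have $n\int\ell\,d\nu'=\kappa$. By (1.3) and the inequality $(1+\gamma)\ell^2\le\gamma^2$,

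$$n\int\ell_2\,d\nu'\le4\kappa,\qquad n\int\ell_1\,d\nu'\le\kappa,\qquad n\int\ell_1^2\,d\nu'\le3\kappa .$$

Conditioning on $Y_j$ shows that $\ell_2$ contributes at most $8\kappa$. Centering and the Cauchy–Schwarz inequality show that $\ell_1$ contributes at most $\kappa+\sqrt{3\kappa}$. The total is at most $C\kappa$.

Suppose $\kappa<1$. Let $\gamma_2=\gamma\,\mathbb 1\{\gamma>1\}$, $m=\int\gamma_2\,d\nu$ and $\gamma_1=\gamma-\gamma_2+m$. Then $\gamma_1$ is centered, $n\int\gamma_1^2d\nu\le3\kappa$ and $nm\le3\kappa$. With $G_i=\sum_j\gamma_i(Y_j)$ we have $G=G_1+G_2-nm$. Hence

$$\psi(|G|)\le C\{G_1^2+\psi(G_2)+\kappa\}.$$

The diagonal terms of $G_1^2$ contribute at most $6\kappa$ to $\mathrm E_\nu[VG_1^2]$. The sum of the off-diagonal terms has $L_2$ norm at most $3\sqrt2\,\kappa$. Thus $\mathrm E_\nu[VG_1^2]\le C\kappa$.

Let $G_2^{(j)}=G_2-\gamma_2(Y_j)$, and let $V^{(j)}$ be $V$ averaged over $Y_j$. Both are independent of $Y_j$, and

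$$V\psi(G_2)\le\sum_j(V^{(j)}+1)\,\gamma_2(Y_j)\big\{\log(1+\gamma_2(Y_j))+\log(1+G_2^{(j)})\big\}.$$

Here $\|V^{(j)}+1\|_2\le2$ and $n\int\gamma_2\log(1+\gamma_2)d\nu\le2\kappa$. Also $\mathrm E_\nu\log^2(1+G_2^{(j)})\le\mathrm E_\nu G_2\le3$. Therefore $\mathrm E_\nu[V\psi(G_2)]\le C\kappa$, which proves the second bound. The first follows from it, because $|G|\le1+3\psi(|G|)$. □

**Proof of Theorem 1.2** *Part i.* Let $E$ be an event symmetric in $X_1,\dots,X_n$, with probability $e^{-z}>0$. Let $Q$ be the conditional law given $E$. We show that

$$|\mathrm E_QU|\le36(1+z/p)^2B. \tag{2.2}$$

Under $Q$, given $X_1,\dots,X_k$, let $f_k$ be the density of $X_{k+1}$ and let $w_k$ be the density of $(X_{k+1},X_{k+2})$. By exchangeability, $w_k$ is symmetric with marginal $f_k$. Put $d_k=\mathrm E_QK(f_k)$. The chain rule for relative entropy gives

$$\sum_{k=0}^{n-1}d_k=z,\qquad d_{k+1}-d_k=\mathrm E_QI(w_k)\ge0 .$$

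With $m=\lfloor n/2\rfloor$ it follows that $d_m\le2z/n$. Hence there is a $k<m$ such that

$$\mathrm E_QI(w_k)\le\frac{2z}{nm}\le\frac{6z}{n^2}. \tag{2.3}$$

Fix this $k$ and drop it from the notation. Let $\zeta=-\log\mathrm P(E\mid X_1,\dots,X_k)$. Then $Q(\zeta>z+s)\le e^{-s}$, so

$$\mathrm E_Q(\zeta+1)^2\le(z+2)^2+1. \tag{2.4}$$

Given the first $k$ observations, the law of the others has relative entropy $\zeta$ with respect to $P^{n-k}$. Given also $X_{k+1}=x$, the corresponding entropy is $\zeta-\log f(x)$. Relative entropy with respect to a product measure is superadditive, and $n-k-1\ge n/2$. Therefore

$$nK(f)\le2\zeta,\qquad nK(w_x)\le2\{\zeta-\log f(x)\}. \tag{2.5}$$

We now move $w$ into $\mathcal W(p)$. Independently for the two coordinates, keep the coordinate with probability $\theta\le1/2$, and otherwise replace it by a fresh draw from $P$. The resulting density is

$$w^\theta(x,y)=\theta^2w(x,y)+\theta(1-\theta)\{f(x)+f(y)\}+(1-\theta)^2 .$$

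Attaching to each coordinate the indicator that it was kept can only increase the mutual information. Hence $I(w^\theta)\le\theta^2I(w)$. Moreover,

$$w^\theta_x=1-\theta+\theta\{\lambda w_x+(1-\lambda)f\},\qquad\lambda=\frac{\theta f(x)}{\theta f(x)+1-\theta}\le f(x).$$

Since $-\lambda\log f(x)\le1$, convexity and (2.5) give $nK(w_x^\theta)\le2\theta(\zeta+1)$. Thus $w^\theta\in\mathcal W(p)$ for $0\le\theta\le\theta_0$, where

$$\theta_0^{-2}=4+4(\zeta+1)^2/p^2+n^2I(w)/p .$$

The function $\theta\mapsto n^2\iint hw^\theta$ is a quadratic polynomial, bounded in absolute value by $B$ on $[0,\theta_0]$. Interpolation at $0,\theta_0/2,\theta_0$ bounds its absolute value at $1$ by $8B\theta_0^{-2}$. Since $\mathrm E_QU=\binom n2\mathrm E_Q\iint hw$, (2.3) and (2.4) give

$$|\mathrm E_QU|\le4B\,\mathrm E_Q\theta_0^{-2}\le4B\{5+4(1+z/p)^2+6z/p\}.$$

This implies (2.2). Apply it to the events $\{\pm U>36(1+u)^2B\}$. If such an event has positive probability, then $z>up$. This is the tail bound, and integrating it gives $\|U\|_{2p}\le CB$.

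*Part ii.* Put $M=\|U\|_p+a+b$, which we may assume positive. Fix $w\in\mathcal W(p)$ and let $d\nu=f\,dP$. For $\nu$-almost every $x$, the measure $d\nu_x=w_x\,dP$ is absolutely continuous with respect to $\nu$. Let $\kappa(x)$ and $G_x(Y)$ be given by Lemma 2.5 with $\nu'=\nu_x$, and set them equal to zero for the remaining $x$. Then

$$\int f\kappa=nI(w)\le p/n,\qquad\int\psi(f-1)\le p/n. \tag{2.6}$$

Let $S_Y(x)=\sum_{j\le n}h(x,Y_j)$. The identity in Lemma 2.5 gives

$$n^2\iint hw=\mathrm E_\nu\Big[n\int S_Y(x)f(x)(1+G_x)\,dP(x)\Big].$$

Put

$$\alpha_x=|f(x)-1|+f(x)|G_x|,\qquad V_x=L(S_Y)+|S_Y(x)| .$$

Since $|f(x)(1+G_x)-1|\le\alpha_x$, Lemma 2.3, applied for each $Y$, yields

$$n^2\Big|\iint hw\Big|\le C\int\mathrm E_\nu\Big[V_x\Big\{1+\alpha_x+\frac np\psi(\alpha_x)\Big\}\Big]dP(x). \tag{2.7}$$

Now $V_x$ is the norm of the sum of the vectors $(h(\cdot,Y_j),h(x,Y_j))$ in $L_p(P)\oplus\mathbb R$, normed by $L(\cdot)+|\cdot|$. Each vector has norm at most $a+b$. So $V_x$ changes by at most $2M$ when one coordinate is changed. By Lemma 2.2,

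$$(\mathrm E_PV_x^p)^{1/p}\le\|D\|_p+b\le CM .$$

Lemma 2.4 bounds the $L_2$ norm of $V_x$ by $CM$ under $\nu$. It does the same under $\nu_x$. This is where the first constraint in (1.1) is needed for each $x$, rather than on average.

Lemma 2.5 therefore applies to $V_x/(CM)$, and gives

$$\mathrm E_\nu[V_x|G_x|]\le CM,\qquad\mathrm E_\nu[V_x\psi(|G_x|)]\le CM\kappa(x).$$

Using (2.1) with $c=f(x)$ and $s=|G_x|$, we obtain

$$\mathrm E_\nu[V_x(1+\alpha_x)]\le CM\{1+f(x)\},\qquad\mathrm E_\nu[V_x\psi(\alpha_x)]\le CM\{\psi(f(x)-1)+f(x)\kappa(x)\}.$$

By (2.6), the right side of (2.7) is at most $CM$.

*Part iii.* If $B$ is a large enough multiple of $a+b$, then parts (i) and (ii) give $\|U\|_{2p}\le CB\le C'\|U\|_p$. The Paley–Zygmund inequality for $|U|^p$ gives $\mathrm P(|U|\ge\|U\|_p/2)\ge e^{-Cp}$. □

**Proof of Theorem 1.1** Under (1.2), $U(h)=U(h^{A,t})$ except with probability $e^{-p}$. The upper bound follows from Theorem 1.2(i) with $u=1$, by passing to the infimum.

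For the lower bound, let $\Theta$ be a large absolute constant. Suppose that $\tau>0$ and $\mathrm P(|U|>\tau)\le e^{-\Theta p}$. It suffices to show that $B^*(h,p)\le C\tau$.

By Lemma 2.2 there are $t=C\tau\ge\tau$ and $\eta=Ce^{-\Theta p}$ such that $\mathrm P(\max|D_{kl}|>t/4)\le\eta$. Outside this event, all partial row sums are at most $t/2$ in absolute value, and all $|h(X_i,Y_j)|$ are at most $t$. Define

$$A=\Big\{x:\ \mathrm P\Big(\max_{l\le n}\Big|\sum_{j\le l}h(x,Y_j)\Big|>t/2\Big)>e^{-2p}\Big\}.$$

Conditioning on the $X$'s shows that some $X_i$ lies in $A$ with probability at most $\eta e^{2p}$. For large $\Theta$ this gives

$$nP(A)\le2\eta e^{2p}\le e^{-2p}.$$

Similarly, for $x\notin A$, $n\mathrm P(|h(x,X)|>t)\le2e^{-2p}\le1$.

Let $N$ count the pairs $(i,j)$ with $|h(X_i,Y_j)|>t$ and $X_i,Y_j\notin A$, and put $\mu=\mathrm EN$. The last bound gives $\mathrm EN^2\le3\mu+\mu^2$. Hence $\mu/(3+\mu)\le\mathrm P(N>0)\le\eta$, and so $\mu\le6\eta$. The left side of (1.2) is therefore at most $8\eta e^{2p}$, and (1.2) holds for large $\Theta$.

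Put $g=h^{A,t}$. For $x\in A$ we have $g(x,\cdot)=0$. For $x\notin A$,

$$\mathrm P\Big(\max_l\Big|\sum_{j\le l}g(x,Y_j)\Big|>t/2\Big)\le e^{-2p}+nP(A)\le2e^{-2p}.$$

Since $|g|\le t$, Lemma 2.1(i) gives

$$\mathrm E\Big|\sum_{j\le n}g(x,Y_j)\Big|^p\le(3t/2)^p\sum_{m\ge0}(m+1)^p(2e^{-2p})^m\le(3t)^p .$$

Thus $a+b\le4t$ for the kernel $g$. If $B(g,p)$ exceeded a large enough absolute multiple of $t$, Theorem 1.2(iii) would give

$$e^{-Cp}\le\mathrm P(|U(g)|>\tau)\le e^{-\Theta p}+8\eta e^{2p}.$$

Here $C$ does not depend on $\Theta$, so this is impossible for large $\Theta$. Hence $B^*(h,p)\le B(g,p)\le C\tau$. □

**Proof of Theorem 1.3** We may assume $R>0$. Lemma 2.1(ii), applied given the $Y$'s, and Lemma 2.2 show that $R\le3\|D\|_p\le C\|U\|_p$. Let $g=h^{A,t}$. By Theorem 1.2(i) and (ii), it suffices to prove

$$\sup_x\Big\|\sum_{j\le n}g(x,X_j)\Big\|_p\le CR,\qquad\|U(h-g)\|_p\le CR. \tag{2.8}$$

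Put $h'=h\,\mathbb 1\{|h|>t,\ x\notin A,\ y\notin A\}$. Lemma 2.1(ii) gives $n\mathrm E|h(x,X)|^p\le(3b_p(x))^p$. By Markov's inequality,

$$nP(A)\le e^{-p},\qquad\sup_xn\mathrm P(h'(x,X)\ne0)\le e^{-2p},\qquad n^2\mathrm P(h'(X_1,X_2)\ne0)\le e^{-2p}. \tag{2.9}$$

In particular $P(A^c)^n\ge1/2$. Conditioning on the set of indices with $X_j\notin A$, and using Lemma 2.1(ii), gives

$$\Big\|\sum_{j\le k}h(x,X_j)\mathbb 1_{A^c}(X_j)\Big\|_p\le6b_p(x),\qquad k\le n. \tag{2.10}$$

For $x\notin A$, Lemma 2.1(iii) gives $\|\sum_jh'(x,X_j)\|_p\le6b_p(x)$, and $b_p(x)\le eR$. This proves the first part of (2.8).

For the second part, split the sample into two groups by fair coins. A U-statistic is twice the conditional mean of its sum over the pairs that are split. Hence

$$\|U(h-g)\|_p\le2\max_{k,l\le n}\|D_{kl}(h-g)\|_p .$$

Write $h-g=h\mathbb 1_A(x)+h\mathbb 1_{A^c}(x)\mathbb 1_A(y)+h'$. For the first term, condition on the $X$'s and use Minkowski's inequality and Lemma 2.1(ii). For the second, condition on the $Y$'s and use (2.10). By Lemma 2.1(iii), each contributes at most

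$$6\Big\|\sum_{i\le n}(b_p\mathbb 1_A)(X_i)\Big\|_p\le12R .$$

For the third term, join $X_i$ to $Y_j$ when $h'(X_i,Y_j)\ne0$. Let $N$ be the number of edges of this graph, and $W$ the number of vertices that are not isolated. These vertices are spanned by a forest of disjoint stars. By (2.9), the expected number of stars with $k\ge1$ leaves is at most $2e^{-2pk}/k!$. Disjoint stars occur independently. Summing over all star forests therefore gives

$$\mathrm EN^p\le\mathrm EW^{2p}\le\mathrm Ee^{pW}\le\exp\Big\{\sum_{k\ge1}2e^{p(k+1)-2pk}/k!\Big\}\le e^4 .$$

Given $X_1$ and $Y_1$, this bound applies to the edges that meet neither of them. The other edges number at most one plus two binomial variables with means at most $e^{-2p}$. Hence $\mathrm E(N^p\mid X_1,Y_1)\le C^p$, and

$$\mathrm E\Big(\sum_{i,j}|h'(X_i,Y_j)|\Big)^p\le n^2\,\mathrm E\big[|h'(X_1,Y_1)|^pN^{p-1}\big]\le(CR)^p .$$

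This completes the proof of (2.8). □

## 3 Application for testing

Let $P$ be uniform on $(0,1)$. Consider symmetric kernels $h_\omega$, $\omega=1,2,\dots$, with the following properties.

(K1) $\mathrm E\,h_\omega(\cdot,X)=0$.

(K2) $\|h_\omega\|_\infty\le c_0\omega$, $\|h_\omega\|_*\le c_0\sqrt\omega$ and $\|h_\omega\|_{\rm op}\le c_0$.

Bickel and Ritov (1995) verify bounds of this kind for Neyman's smooth statistics with a bounded basis, and for statistics built from kernel density estimates. Their tests reject when some $T_\omega=U(h_\omega)/n$ is large. They show that critical values of order $\sqrt{\omega\log\omega}$ suffice for $\omega<n^{1-\eta}$.

Pearson's statistic with $\omega$ equal cells is $\omega-1+2T_\omega$, where

$$h_\omega(x,y)=\omega\,\mathbb 1\{x,y\text{ are in the same cell}\}-1 .$$

This kernel satisfies (K1) and (K2) with $c_0=1$.

For $m>0$, put $\beta(m,p)=\sqrt{mp}$ if $p\le m$, and $\beta(m,p)=p/\log(ep/m)$ otherwise. Let

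$$\Gamma(\omega,p)=\beta(n^2/\omega,p)+\beta(n/\omega,p)^2 .$$

For Pearson's statistic, the first term comes from an excess of coincident pairs spread over many cells. The second comes from a single crowded cell.

**Theorem 3.1**

i. *Under (K1) and (K2), for all $n\ge2$, $\omega\ge1$ and $p\ge2$,*

$$\mathrm P\big(|T_\omega|>Cc_0\,\omega\,\Gamma(\omega,p)/n\big)\le2e^{-p}.$$

ii. *For Pearson's kernel, if $\omega\ge2$, $2\le p\le n$ and $\Gamma(\omega,p)\ge C$, then*

$$\mathrm P\big(|T_\omega|\ge\omega\,\Gamma(\omega,p)/(Cn)\big)\ge e^{-Cp}.$$

**Proof** Put $\mu=n^2/\omega$ and $\lambda=n/\omega$. For the kernel $h_\omega/(c_0\omega)$, the expression in braces in Corollary 1.1 is at most

$$\Big\{\sqrt{\Lambda'\mu p}+\frac p{\log\Lambda'}\Big\}+\Big\{\Lambda(\lambda p+\sqrt\lambda\,p^{3/2})+\frac{p^2}{\log^2\Lambda}\Big\}.$$

Take $\Lambda'=2\max(1,p/\mu)^{1/4}$ and $\Lambda=2\max(1,p/\lambda)^{1/4}$. The two groups are then at most $C\beta(\mu,p)$ and $C\beta(\lambda,p)^2$. This proves (i).

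For (ii), let $h=h_\omega/\omega$. Given a cell $c$ and $0\le\gamma\le\omega-1$, let $v_c$ be the density equal to $1+\gamma$ on $c$ and to $1-\gamma/(\omega-1)$ elsewhere. Since $\psi(-s)\le s^2$ on $[0,1]$,

$$K(v_c)\le\{\psi(\gamma)+\min(\gamma,\gamma^2)\}/\omega\le4\psi(\gamma)/\omega .$$

For $m\in\{\lambda,\mu\}$ take $\gamma=\beta(m,p)/(4m)$. Then $4m\psi(\gamma)\le p$. Also $\gamma\le\omega/4\le\omega-1$, because $p\le n$.

With $m=\mu$, let $w(x,y)=v_{c(x)}(y)$, where $c(x)$ is the cell of $x$. This density is symmetric with uniform marginals, and $I(w)=K(w_x)\le p/n^2$. It gives $n^2\iint hw=\beta(\mu,p)/4$. With $m=\lambda$, the density $v_c\otimes v_c$ belongs to $\mathcal W(p)$ and gives at least $\beta(\lambda,p)^2/16$. Hence $B(h,p)\ge\Gamma(\omega,p)/20$.

On the other hand $a\le1$, and each row sum is a centered binomial variable with parameters $n$ and $1/\omega$. Bennett's inequality gives $b\le C\beta(\lambda,p)\le C\sqrt{\Gamma(\omega,p)}$. When $\Gamma(\omega,p)$ is large enough, Theorem 1.2(iii) applies. □

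**Corollary 3.1** *Assume (K1) and (K2). Let $0<\alpha\le1/2$ and $p_\omega=\log(4\omega^2/\alpha)$. The test that rejects when*

$$|T_\omega|>Cc_0\,\omega\,\Gamma(\omega,p_\omega)/n\quad\text{for some }\omega\ge1$$

*has level at most $\alpha$ for every $n\ge2$. For $2\le\omega\le n^2/\log n$, its critical values are at most $M\sqrt{\omega\log\omega}$, where $M$ depends only on $\alpha$ and $c_0$.*

**Proof** The level follows from Theorem 3.1(i), since $\sum_\omega2e^{-p_\omega}\le\alpha$.

In the stated range $p_\omega=O(\log\omega)=O(\log n)=O(\mu)$, with constants depending only on $\alpha$. Hence $(\omega/n)\beta(\mu,p_\omega)=O(\sqrt{\omega\log\omega})$.

Consider the remaining term, $(\omega/n)\beta(\lambda,p_\omega)^2$. If $p_\omega\le\lambda$, it equals $p_\omega$. If $p_\omega>\lambda$ and $\omega\le n^{3/2}$, it is at most $\sqrt\omega\,n^{-1/4}p_\omega^2=O(\sqrt\omega)$. If $\omega>n^{3/2}$, then $\lambda<n^{-1/2}$ and $\beta(\lambda,p_\omega)=O(1)$, so the term is $O(\omega/n)=O(\sqrt\omega)$. □
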